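# Tight Time Bounds for HFL and HORS Model Checking at Order Two and Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosoi, Kobayashi, and Tsukada check formulas of higher-order modal fixpoint logic (HFL) by pruning a game on intersection types, and they check higher-order recursion schemes (HORS) by translating them to HFL. We determine how far each step can be improved in the worst case, at every order $k\ge2$ and without complexity assumptions. For fixed parameter types and sufficiently large arity, no deterministic algorithm improves more than polynomially on tabulating the unpruned game up to subtyping, even for formulas without alternation. With $n$ states and order-1 parameters of arity at most $a$, both problems have complexity $\exp_{k-1}(\Lambda^a)$, up to polynomial factors inside the tower. Here $\Lambda=2^n$ for HFL, whereas for HORS $\Lambda$ is an explicit function of the priorities that can reach $(n+1)!$. This determines, up to a logarithmic term, how much an order-preserving polynomial-time reduction from HORS to HFL must increase the product $an$.

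## 1 Introduction

Higher-order modal fixpoint logic (HFL) [21] adds simply-typed functions to the modal $\mu$-calculus. Its model checking problem is one of two higher-order generalizations of finite-state model checking. The other is the model checking of higher-order recursion schemes (HORS) against parity tree automata. Both are $k$-EXPTIME complete at order $k$ [2, 16], and Kobayashi, Lozes, and Bruse [11] have given translations in both directions.

Hosoi, Kobayashi, and Tsukada [9] obtained a practical HFL model checker by restricting the typability game of [11] to types found by saturation. They evaluated it on translated HORS instances. The translation copies every argument once per priority, and they note that it makes instances harder. They also suggest that HFL model checking is the more primitive of the two problems.

This raises two questions. How much can better pruning, or any other algorithm, gain over the unpruned game? And is the growth caused by the translation necessary? Completeness for $k$-EXPTIME answers neither, because it ignores a polynomial at the top of a tower of exponentials.

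We answer both questions for the worst case at every order $k\ge2$. Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

1. Fix a function type $\eta$ and a sufficiently large arity $A$. HFL model checking with parameters of type $\eta$ requires time $|D_\eta|^{\Omega(A)}$, where $D_\eta$ is the semantic domain of $\eta$. For bounded alternation, this is polynomially related to the cost of tabulating the whole game up to subtyping (Theorem 3).
2. Suppose that there are $n$ states and that order-1 parameters have arity at most $a$. Up to polynomial factors inside the tower, HFL model checking has complexity $\exp_{k-1}(2^{an})$, whatever the alternation. HORS model checking has complexity $\exp_{k-1}(\Lambda^a)$, where $\Omega$ is the priority function and
$$\Lambda=\prod_{q\in Q}\bigl(1+\text{number of priorities}\ge\Omega(q)\bigr)$$
(Theorem 4).
3. An order-preserving polynomial-time reduction from HORS to HFL must increase $an$ to $a\log_2\Lambda$, up to a logarithmic term, and this can be attained (Theorem 5). With $d$ priorities and many states, the optimal factor is about $\log_2(d+1)$.
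4. If priorities label terminals, order-$k$ schemes of sufficiently large constant arity are $(k-1)$-EXPTIME complete. They do not reduce in polynomial time to HFL instances of bounded order, arity, and number of states (Theorem 6).

Section 2 fixes the definitions. Section 3 explains the idea and states the bounds, and Section 4 proves them. Section 5 applies them to reductions. Sections 6 and 7 contain related work and conclusions. One upper-bound proof is deferred to the Appendix.

## 2 Preliminaries

Algorithms are deterministic multi-tape Turing machines. We write $[R]\in\{0,1\}$ for the truth value of a statement $R$. An *up-set* is an upward closed subset of a poset.

### 2.1 HFL Model Checking

A *simple type* has the form $\eta=\eta_1\to\cdots\to\eta_\ell\to\mathtt o$ with $\ell\ge0$. Its *arity* is $\ell$. Its *order* is $0$ if $\ell=0$, and $1+\max_i\mathit{order}(\eta_i)$ otherwise. Let $\mathit{Sub}(\eta)=\{\eta\}\cup\bigcup_i\mathit{Sub}(\eta_i)$.

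An instance of HFL model checking consists of a labeled transition system (LTS) and a hierarchical equation system (HES). The LTS has a state set $Q$ of size $n$ and an initial state $q_0$. The HES is a sequence of simply-typed equations
$$F_j\,X_1\cdots X_\ell=_{\alpha_j}\psi_j\qquad(\alpha_j\in\{\mu,\nu\}).$$
The body $\psi_j$ has type $\mathtt o$. It is built from variables, $\mathtt{true}$, $\mathtt{false}$, $\land$, $\lor$, modalities $\langle e\rangle$ and $[e]$, and application.

The domain $D_{n,\mathtt o}$ is $2^Q$, and $D_{n,\eta\to\eta'}$ consists of the monotone functions from $D_{n,\eta}$ to $D_{n,\eta'}$. The equations are solved as nested fixpoints, with $F_1:\mathtt o$ outermost. The instance is positive if $q_0$ belongs to the value of $F_1$. A *block* is a maximal run of equations with the same fixpoint operator.

The *argument types* of an instance are the members of $\mathit{Sub}(\eta)$, for $\eta$ the type of a parameter. We use four measures:

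- The *size* $N$ is the length of the whole input, including simple types.
- The *order* is the largest order of the type of an $F_j$.
- The *arity* is the largest arity of an $F_j$ or of an argument type.
- The *width* is the largest arity of an order-1 argument type, or 1 if there is none.

Let $\mathrm{HFL}(\eta,A)$ be the class of instances of arity at most $A$ whose argument types lie in $\mathit{Sub}(\eta)$.

In the typability game [9, 11], player 0 owns the bindings $F_j:\sigma_1\to\cdots\to\sigma_\ell\to q$. Up to subtyping equivalence, the intersection types $\sigma$ refining $\eta$ correspond to the elements of $D_{n,\eta}$. Thus her positions are the entries of the function tables of the $F_j$. We need this correspondence only to interpret our results.

We use the following extension of the quasi-polynomial algorithm for parity games [4].

**Theorem 1 ([8]; see also [1]).** *A hierarchical system of $d$ monotone fixpoint equations over the subsets of an $h$-element set can be solved in time $(2^dh)^{O(1)}$, and also in time $(dh)^{O(\log(dh))}$. Here an evaluation of a right-hand side counts as one step.*

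### 2.2 HORS Model Checking and Its Type-Based Characterization

A HORS is a set of simply-typed rules $F\,x_1\cdots x_\ell=t$, where $t:\mathtt o$ is an applicative term over parameters, nonterminals, and ranked terminals. Unfolding the start symbol $S$ generates a tree. As usual, we assume that this tree has no divergent node. Size, order, arity, and width are defined as above.

An instance also contains an alternating parity tree automaton $(Q,\delta,q_0,\Omega)$, where $\delta(q,f)$ is a positive Boolean formula over pairs of a direction and a state. The instance is positive if player 0 wins the acceptance game. She resolves disjunctions, and she wins an infinite play if the largest priority seen infinitely often is even.

Without loss of generality, $Q=\{1,\dots,n\}$ and $\Omega(Q)$ is an interval starting at 0 or 1. We call such an $\Omega$ a *profile*. Player 0 ranks priorities by the order
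$$\cdots\prec5\prec3\prec1\prec0\prec2\prec4\prec\cdots.$$

The types of Kobayashi and Ong are $\theta::=q\mid\sigma\to\theta$, where $\sigma$ is a set of pairs $(\theta',m)$ with $m\in\Omega(Q)$. Types must refine simple types. Let $\Omega(\theta)$ be the priority of the final state of $\theta$. An environment $\Gamma$ is a set of bindings $x:(\theta,m)$, and $\Gamma{\uparrow}m'$ replaces each such $m$ by $\max(m,m')$. The rules are:

- **Var.** $\{x:(\theta,\Omega(\theta))\}\vdash x:\theta$, for a parameter or nonterminal $x$.
- **Const.** If $Y$ satisfies $\delta(q,f)$, then $\emptyset\vdash f:\sigma_1\to\cdots\to\sigma_\ell\to q$, where $\sigma_i=\{(r,\max(\Omega(r),\Omega(q)))\mid(i,r)\in Y\}$.
- **App.** If $\Gamma_0\vdash s:\{(\theta_i,m_i)\}_{i\in I}\to\theta$ and $\Gamma_i\vdash t:\theta_i$ for all $i\in I$, then $\Gamma_0\cup\bigcup_i(\Gamma_i{\uparrow}m_i)\vdash s\,t:\theta$.
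- **Abs.** If $\Gamma\cup\{x:\sigma'\}\vdash t:\theta$, $\sigma'\subseteq\sigma$, and $\Gamma$ does not bind $x$, then $\Gamma\vdash\lambda x.t:\sigma\to\theta$.

Their game starts at $(S,q_0)$. At $(F,\theta)$, where $F\,\tilde x=t$, player 0 chooses $\Gamma$ with $\Gamma\vdash\lambda\tilde x.t:\theta$. Player 1 then chooses $G:(\theta',m)\in\Gamma$, and the play moves to $(G,\theta')$ with priority $m$. A player who cannot move loses.

**Theorem 2 ([12], in the formulation of the full version).** *A HORS instance is positive if and only if player 0 wins this game.*

## 3 Tight Bounds for Higher-Order Model Checking

### 3.1 The Idea of the Lower Bounds

We simulate a Turing machine, using higher-order arguments as counters. A tight bound requires that the counters waste almost none of the available values. There are two obstacles.

The first is monotonicity. Without negation, one can confirm that an argument has a property, but not that it lacks one. Doubling the arguments inside every type removes this problem, but it changes the top of the tower. We instead pair each value with a dual value *of the same type*, and count through all monotone functionals of that type.

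The second obstacle is that a finite part of a play cannot observe priorities, so they seem useless as data. We let a stored value emit a priority $i$ and then restart the entire scheme. A test emits a priority $j$ and enters the stored value. The largest priority of this round is $\max(i,j)$. A player who can give one round the desired parity can do so in every round. Hence the parity condition acts as a comparison of $i$ with $j$.

**Example 1.** Let $c_1$ and $c_2$ emit priorities 1 and 2. The value $c_1\,S$ passes the test $c_2\,[\,]$ and fails the test $c_1\,[\,]$. It therefore behaves as a third value, between false and true. ∎

The following lattices describe what we shall be able to store.

**Definition 1 (Value Lattices).** Let $\Omega$ be a profile. Let $Q_0$ be the set of states of least priority, and let $J_q=\{j\in\Omega(Q)\mid j\ge\Omega(q)\}$. We define a poset $P_\eta$ of *points*, and let $B_\eta$ be the set of its up-sets, ordered by inclusion.

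- $P_{\mathtt o}=\{(q,j)\mid q\in Q,\ j\in J_q\}$, with $(q,j)\le(q',j')$ iff $q=q'$ and $j\preceq j'$.
- For $\eta=\eta_1\to\cdots\to\eta_\ell\to\mathtt o$ with $\ell\ge1$, let $P_\eta=B_{\eta_1}\times\cdots\times B_{\eta_\ell}\times Q_0$. The order is componentwise, with equality on $Q_0$.

The *capacity* of $\Omega$ is $\Lambda=|B_{\mathtt o}|=\prod_q(|J_q|+1)$.

We assign the constant profile to an LTS. Then $B_\eta\cong D_{n,\eta}$ and $\Lambda=2^n$. For every profile, distinct points generate distinct up-sets, so
$$|B_\eta|\ge|P_\eta|\ge\textstyle\prod_i|B_{\eta_i}|.\tag{1}$$

**Definition 2 (Duality).** On $P_{\mathtt o}$, let $p\mapsto p^*$ reverse each chain $\{q\}\times J_q$. For $x\in B_\eta$, let $x^*=\{p\mid p^*\notin x\}$. On the other points, let $(x_1,\dots,x_\ell,q)^*=(x_1^*,\dots,x_\ell^*,q)$.

By induction on $\eta$, these maps are order-reversing involutions of $P_\eta$ and $B_\eta$. They satisfy
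$$p\notin x\iff p^*\in x^*.\tag{2}$$

### 3.2 The Bounds

The first theorem shows that tabulating the unpruned game is optimal up to a polynomial, separately for each simple type.

**Theorem 3 (Bounds by Type).** *Let $\eta\ne\mathtt o$, and let $A$ be sufficiently large, depending only on $\eta$.*

1. *Instances of $\mathrm{HFL}(\eta,A)$ with size $N$, $n$ states, and $d$ blocks can be decided in time $(2^dN\,|D_{n,\eta}|^A)^{O(1)}$. The exponent is an absolute constant.*
2. *For every algorithm for $\mathrm{HFL}(\eta,A)$ and all sufficiently large $n$, there is a $\mu$-only instance with $n$ states and size $n^{O(1)}$ on which the algorithm takes more than $|D_{n,\eta}|^{A/60}$ steps.*

The second theorem compares the two problems.

**Theorem 4 (Bounds by Capacity).** *Fix $k\ge2$. The following hold for both HFL and HORS model checking of order at most $k$.*

1. *Instances with size $N$, width $a$, and capacity $\Lambda$ can be decided in time $\exp_{k-1}(N^{O(1)}\Lambda^a)$.*
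2. *Fix an algorithm. For all but finitely many choices of a width $a$ and a profile on $n$ states (constant in the case of HFL), there is an instance with these parameters and size $(an)^{O(1)}$ on which the algorithm takes more than*
$$\exp_{k-1}\!\left(\frac{\Lambda^a}{an^2+1}\right)$$
*steps.*

**Example 2.** With $n$ states and $d$ priorities, the capacity is largest when every priority except the least is used once. It is then $(d+1)^{n-d}(d+1)!$. This gives $2^n$ for trivial automata, $2\cdot3^{n-1}$ for Büchi automata, and $(n+1)!$ for unrestricted parity automata. HFL has the capacity of trivial automata, however many alternations the formula contains. ∎

## 4 Proofs of the Bounds

### 4.1 The Upper Bounds

**Lemma 1.** *Consider an HFL instance with $d$ blocks and arity $A\ge1$, in which $|D_{n,\zeta}|\le K$ for every argument type $\zeta$. Let $h=N^2K^A$. The instance can be decided in time $(2^dh)^{O(1)}$, and also in time $h^{O(\log h)}$.*

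*Proof.* List the domains of the argument types by induction on the order. By (1) and Lemma 7 below, this takes time polynomial in $NK$. The tables of all the $F_j$ together have at most $h$ Boolean entries.

Given these tables and values for the parameters, compute the table of every subformula bottom-up. Each has at most $nK^A$ entries, so all right-hand sides can be evaluated in time $h^{O(1)}$. Extend this evaluation to arbitrary tables by first closing them upward. Its output is always upward closed, so the fixpoints do not change. Merge each block into one equation by Bekić's principle, and apply Theorem 1. ∎

By (1), taking $K=|D_{n,\eta}|$ gives Theorem 3(1).

For Theorem 4(1), an argument type of order at most 1 has at most $2^{n2^{an}}$ values. If each argument of $\zeta$ has at most $K'$ values, then $\zeta$ has at most $2^{nK'^N}$ values. Hence $K^N\le\exp_{k-1}(N^{O(1)}2^{an})$. Since $k\ge2$ and $d,A\le N$, Lemma 1 gives the bound for HFL. The bound for HORS is the following lemma, proved in the Appendix.

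**Lemma 2.** *For fixed $k\ge2$, HORS instances of order at most $k$ can be decided in time $\exp_{k-1}(N^{O(1)}\Lambda^a)$.*

### 4.2 The Lower Bounds

The lower bounds follow from a single simulation. We use one-tape machines that never move left of cell 0, and that halt on cell 0 and then stay there.

**Lemma 3 (Simulation).** *Fix $k\ge2$ and $c\ge1$. From a type $\eta$ of order $k-1$, a profile $\Omega$, a one-tape machine $T$, and a word $w$, one can construct in polynomial time an order-$k$ HORS instance with profile $\Omega$ such that:*

1. *Its set of argument types is $\mathit{Sub}(\eta)$. Its arity is at most $\max(10c,A_\eta)$, where $A_\eta$ depends only on $\eta$.*
2. *Let $M=|B_\eta|^c$. If $|w|\le M/2$ and $T$ halts on $w$ within $M/2$ steps, then the instance is positive iff $T$ accepts $w$.*

*If $\Omega$ is constant, the same holds with a $\mu$-only HFL instance on $n$ states.*

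We prove Lemma 3 in Section 4.3. We first derive the lower bounds from it by a standard diagonal argument [19].

**Lemma 4.** *Fix $k\ge2$, $c\ge1$, and an algorithm. For all but finitely many pairs $(\eta,\Omega)$ with $\eta$ of order $k-1$, some instance given by Lemma 3, of size polynomial in $|\eta|+n$, is not answered correctly within $|B_\eta|^{c/3}$ steps.*

*Proof.* Let $T$ be the following one-tape machine. On input $w=\langle T',\eta,\Omega\rangle$, it builds the instance for $(\eta,\Omega,T',w)$, runs the algorithm on it, and gives the opposite answer. Let $I$ be the instance built on input $w=\langle T,\eta,\Omega\rangle$.

Suppose that the algorithm answers $I$ correctly within $M^{1/3}$ steps. Simulation on one tape has quadratic overhead. Hence $T$ halts on $w$ within $C(\pi(|\eta|+n)+M^{1/3})^2$ steps, for a fixed constant $C$ and polynomial $\pi$.

By (1), we have $M\ge2^n$, and $M\ge2^\ell$ for every arity $\ell$ occurring in $\eta$. Since the order is fixed, $M$ grows faster than any polynomial in $|\eta|+n$. So, with finitely many exceptions, both $|w|$ and the running time of $T$ are at most $M/2$. Then $I$ is positive iff $T$ accepts $w$, which holds iff $I$ is negative. This is a contradiction. ∎

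*Proof of Theorem 3(2).* For $A\ge\max(10,A_\eta)$, apply Lemma 4 to constant profiles with $c=\lfloor A/10\rfloor\ge A/20$. ∎

*Proof of Theorem 4(2).* Let $\eta_1=\mathtt o^a\to\mathtt o$ and $\eta_{j+1}=\eta_j\to\eta_j\to\mathtt o$. Distinct subsets of an antichain generate distinct up-sets. So an antichain of size $W$ in $P_\zeta$ gives $|B_\zeta|\ge2^W$.

Fix $q\in Q_0$. The points $(x_1,\dots,x_a,q)$ with a given value of $\sum_i|x_i|$ form an antichain in $P_{\eta_1}$, and this sum takes at most $an^2+1$ values. The points $(x,x^*,q)$ form an antichain of size $|B_{\eta_j}|$ in $P_{\eta_{j+1}}$. Therefore
$$|B_{\eta_{k-1}}|\ge\exp_{k-1}\bigl(\Lambda^a/(an^2+1)\bigr).\tag{3}$$
Apply Lemma 4 with $\eta=\eta_{k-1}$ and $c=3$. The resulting instances have width $a$. ∎

### 4.3 Proof of the Simulation Lemma

**The automaton and the LTS.** We use the terminals $\mathtt{tt}$, $\mathtt{ff}$, $\land$, $\lor$ and, for each $r\in Q$, a unary $\mathsf{go}_r$ and a binary $\mathsf{if}_r$. The initial state $q_0$ lies in $Q_0$. The automaton accepts $\mathtt{tt}$ and rejects $\mathtt{ff}$ from every state. Its other transitions are:
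$$\begin{aligned}
\delta(q,\land)&=(1,q)\land(2,q), &\delta(q,\mathsf{go}_r)&=(1,r),\\
\delta(q,\lor)&=(1,q)\lor(2,q), &\delta(q,\mathsf{if}_r)&=(1,q)\text{ if }q=r,\text{ and }(2,q)\text{ otherwise}.
\end{aligned}$$
Terminals will always be fully applied. Every rule body is tacitly prefixed with "$\mathtt{tt}\land{}$", so that no node diverges.

For a constant profile, we also read the scheme as a $\mu$-only HES. The LTS has the transitions $q\xrightarrow{g_r}r$ and $r\xrightarrow{e_r}r$ for all $q,r\in Q$. We read $\mathsf{go}_r\,t$ as $\langle g_r\rangle t$, and $\mathsf{if}_r\,s\,t$ as $\langle e_r\rangle s\lor([e_r]\mathtt{false}\land t)$.

**Stores.** We first show how a ground argument can hold any element of $B_{\mathtt o}$.

**Lemma 5.** *Let $u$ be an up-set of $(J_q,\preceq)$ other than $\emptyset$ and $J_q$. There is $i\in J_q$ such that, for all $j\in J_q$, $\max(i,j)$ is even iff $j\in u$.*

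*Proof.* Let $j_1$ be the $\preceq$-least member of $u$, and $j_0$ the $\preceq$-greatest member of $J_q\setminus u$. If their parities differ, then $u$ is the set of even members of $J_q$, and we take $i=\min J_q$.

Otherwise they differ by 2, since $J_q$ is an interval. Let $i$ be the number between them. If $i$ is odd, then $u$ consists of the even $j>i$. If $i$ is even, then $u$ consists of the $j$ that are even or smaller than $i$. In both cases these are exactly the $j$ for which $\max(i,j)$ is even. ∎

For each priority $j$, choose a state $s_j$ of that priority. Define
$$\mathsf{val}_{q,u}=\begin{cases}\mathtt{ff}&\text{if }u=\emptyset,\\ \mathtt{tt}&\text{if }u=J_q,\\ \mathsf{go}_{s_i}(\mathsf{go}_{q_0}S)&\text{otherwise, with }i\text{ from Lemma 5},\end{cases}$$
$$\mathsf{put}_{q,u}\,t=\mathsf{if}_q\ \mathsf{val}_{q,u}\ t,\qquad \mathsf{test}_{(q,j)}\,t=\mathsf{go}_{s_j}(\mathsf{go}_q\,t).$$

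The *$q$-part* of $x\in B_{\mathtt o}$ is $x_q=\{j\mid(q,j)\in x\}$. The term $\mathtt{ff}$ is a *store* with content $\emptyset$. If $t$ is a store with content $x$, then $\mathsf{put}_{q,u}\,t$ is a store whose content is $x$ with its $q$-part replaced by $u$.

For closed $t:\mathtt o$, $q\in Q_0$, and $b\in\{0,1\}$, define $t\Downarrow_q b$ inductively:

- **(E1)** $\mathtt{tt}\Downarrow_q1$ and $\mathtt{ff}\Downarrow_q0$.
- **(E2)** $s\lor t\Downarrow_q1$ if one operand evaluates to 1 at $q$, and $s\lor t\Downarrow_q0$ if both evaluate to 0 at $q$. The rules for $\land$ are dual.
- **(E3)** $F\,\tilde s\Downarrow_qb$ if $F\,\tilde x=t$ is a rule and $[\tilde s/\tilde x]t\Downarrow_qb$.
- **(E4)** $\mathsf{go}_r\,t\Downarrow_qb$ if $r\in Q_0$ and $t\Downarrow_rb$. At $q$, the term $\mathsf{if}_r\,s\,t$ evaluates as $s$ if $q=r$, and as $t$ otherwise.
- **(E5)** $\mathsf{test}_p\,t\Downarrow_q[p\in x]$ if $t$ is a store with content $x$.

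We write $t\Downarrow b$ if $t\Downarrow_qb$ for all $q\in Q_0$. A conjunction with a false conjunct evaluates to 0 even if its other conjunct has no value.

**Lemma 6 (Soundness).** *If $S\Downarrow b$, then the HORS instance is positive iff $b=1$. For a constant profile, the same holds for the HFL instance.*

*Proof.* Consider player 0 if $b=1$, and player 1 if $b=0$. This player follows the finite derivation of $S\Downarrow_{q_0}b$, choosing a premise with value $b$ whenever the choice is hers. The play visits only states of $Q_0$ until it reaches a use of (E1) or (E5) with value $b$. At (E1) she wins.

At (E5), let $p=(q,j)$. The play passes through $s_j$ and then descends the store in state $q$. It reaches $\mathsf{val}_{q,x_q}$; if the store has no entry for $q$, this is its final $\mathtt{ff}$. If this term is $\mathtt{tt}$ or $\mathtt{ff}$, she wins, since $b=[j\in x_q]$.

Otherwise the play passes through $s_i$ and returns to $S$ in state $q_0$. Since $j\ge\Omega(q)$, the largest priority of this round is $\max(i,j)$. By Lemma 5, it is even iff $b=1$. She now repeats her strategy. An infinite play consists of infinitely many such rounds, so she wins it.

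For a constant profile, stores do not mention $S$. The solution of an HES satisfies its equations. Induction on derivations therefore shows that $t\Downarrow_qb$ implies that $t$ has truth value $b$ at $q$. ∎

**Numerals.** A closed term of type $\mathtt o$ *realizes* $x\in B_{\mathtt o}$ if it is a store with content $x$. A closed term $t$ of function type $\zeta$ *realizes* $x\in B_\zeta$ if
$$t\,t_1\cdots t_\ell\Downarrow_q[(x_1,\dots,x_\ell,q)\in x]$$
for all $q\in Q_0$ and all $t_i$ realizing $x_i$. A *numeral* for $x$ is a pair $(t^1,t^0)$ of terms realizing $x$ and $x^*$.

A numeral $\mathbf 0_\zeta$ for $\emptyset$ is given by two stores if $\zeta=\mathtt o$. Otherwise it is given by two nonterminals with bodies $\mathtt{ff}$ and $\mathtt{tt}$.

We define linear orders $\lhd$ on points and values. Order $P_{\mathtt o}$ first by state and then by $\prec$. Once $P_\zeta$ is ordered, read its subsets as binary numbers, with the first point most significant, and order $B_\zeta$ numerically. Order the points of function types lexicographically. Each of these orders extends the partial order of Definition 1.

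For $x\in B_\zeta$ with $x\ne P_\zeta$, let $x^+$ be its successor in $B_\zeta$. Let $x+1$ be its binary increment, which need not be an up-set.

**Lemma 7.** *$x^+$ is the upward closure of $x+1$.*

*Proof.* Let $p$ be the last point outside $x$. Then $x+1=\{p'\in x\mid p'\lhd p\}\cup\{p\}$. Let $y$ be its upward closure. Since $x$ is an up-set and $\lhd$ extends $\le$, the set $y$ agrees with $x$ before $p$. It contains $p$, so $x\lhd y$.

Let $y'$ be any up-set with $x\lhd y'$. The first point at which they differ lies outside $x$, so it is not after $p$. If it is before $p$, then $y\lhd y'$. If it is $p$, then $y'\supseteq x+1$, and hence $y'\supseteq y$. In both cases $y'$ does not precede $y$. ∎

**Conditions.** We describe terms by *conditions* on variables that range over the $B_\zeta$. A *plain* variable $v$ is passed as one realizer. A *paired* variable $y$ is passed as a numeral $(y^1,y^0)$. An *expression* $e$ is $v$, $y$, or $y^*$, and $\hat e$ denotes $v$, $y^1$, or $y^0$, respectively.

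There are two kinds of atoms. For $e:\mathtt o$ and a fixed point $p\in P_{\mathtt o}$, the atom $p\in e$ is translated to $\mathsf{test}_p\,\hat e$. The atom $(e_1,\dots,e_\ell,q)\in e$ is translated to $\mathsf{go}_q(\hat e\,\hat e_1\cdots\hat e_\ell)$. When realizers and numerals are substituted, both terms evaluate to the truth value of the atom.

Conditions are built from atoms by finite conjunctions, finite disjunctions, and quantifiers binding paired variables. By (2), conditions without plain variables are closed under negation.

Quantification over $P_\zeta$ is an abbreviation. For $\zeta=\mathtt o$ it is a finite conjunction or disjunction. Otherwise it also quantifies over the $\ell$ components of the point. For paired $y,y':\zeta$, the relation $y\lhd y'$ is expressed by
$$\exists p\,\bigl(p\notin y\land p\in y'\land\forall p'\lhd p\,(p'\in y\leftrightarrow p'\in y')\bigr),$$
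where $p'\lhd p$ is expressed recursively. This condition, as well as $y=y'$ and $y=P_\zeta$, quantifies only over types of smaller order than $\zeta$.

It remains to translate quantifiers.

**Lemma 8 (Quantifiers).** *Let $\zeta\in\mathit{Sub}(\eta)$, and let $t:\mathtt o$ be a term with variables $\tilde z$ and $y^1,y^0:\zeta$. One can add rules and form terms $\exists y.t$ and $\forall y.t$ with the following property. Fix closed terms for $\tilde z$ and a set $R\subseteq B_\zeta$. If $t\Downarrow[x\in R]$ for every $x$ and every numeral for $x$ in place of $(y^1,y^0)$, then $\exists y.t\Downarrow[R\ne\emptyset]$ and $\forall y.t\Downarrow[R=B_\zeta]$.*

*Proof.* We use induction on the order of $\zeta$. Thus conditions that quantify only over smaller orders are already available as terms. We abbreviate the arguments $y^1\,y^0$ by $y$.

Given a nonterminal $H$ with parameters $\tilde z\,y$, we first construct $H^+$ with the following property, for closed $\tilde s$ and $x\ne P_\zeta$:

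> (∗) If $H\,\tilde s$ evaluates to $b$ on every numeral for $x^+$, then $H^+\tilde s$ evaluates to $b$ on every numeral for $x$.

*Case $\zeta=\mathtt o$.* The successor is a mixed-radix increment of the parts $x_1,\dots,x_n$, with $x_n$ least significant. For an up-set $u\ne J_q$ of $J_q$, let $u^+$ be the next larger up-set. Let $u^*$ be the $q$-part of $x^*$ when $x_q=u$. Write $y[q:=u]$ for the pair $(\mathsf{put}_{q,u}\,y^1,\mathsf{put}_{q,u^*}\,y^0)$. Set $H_0=H$, $H^+=H_n$, and
$$H_q\,\tilde z\,y=\bigl(y_q=J_q\land H_{q-1}\,\tilde z\,y[q:=\emptyset]\bigr)\lor\bigvee_{u\ne J_q}\bigl(y_q=u\land H\,\tilde z\,y[q:=u^+]\bigr).$$
Each guard $y_q=u$ is a conjunction of atoms. Exactly one guard evaluates to 1, and the others evaluate to 0. This gives (∗).

*Case $\zeta=\zeta_1\to\cdots\to\zeta_\ell\to\mathtt o$ with $\ell\ge1$.* Membership of $p$ in $y+1$ is expressed by
$$\mathit{inc}(p):=\bigl(p\in y\leftrightarrow\exists p'\,(p\lhd p'\land p'\notin y)\bigr).$$
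For $q\in Q_0$ and plain variables $v_i:\zeta_i$, define
$$\begin{aligned}
\varphi^1_q&:=\exists y_1\cdots\exists y_\ell\,\Bigl(\mathit{inc}(y_1,\dots,y_\ell,q)\land\bigwedge_i\forall p\in P_{\zeta_i}\,(p\notin y_i\lor p\in v_i)\Bigr),\\
\varphi^0_q&:=\forall y_1\cdots\forall y_\ell\,\Bigl(\neg\mathit{inc}(y_1,\dots,y_\ell,q)\lor\bigvee_i\exists p\in P_{\zeta_i}\,(p\in y_i\land p^*\in v_i)\Bigr).
\end{aligned}$$
No atom containing a $v_i$ is negated, and all quantifiers have smaller order than $\zeta$. So both conditions are available as terms.

By Lemma 7, $\varphi^1_q$ says that $(v_1,\dots,v_\ell,q)\in y^+$. By (2), the $i$-th inner disjunct of $\varphi^0_q$ says that $y_i\not\subseteq v_i^*$. Hence $\varphi^0_q$ says that $(v_1,\dots,v_\ell,q)^*\notin y^+$, that is, $(v_1,\dots,v_\ell,q)\in(y^+)^*$.

Let $Q_0=\{r_1,\dots,r_g\}$. For $b\in\{0,1\}$, add the rules
$$\begin{aligned}
\mathit{Succ}^b\,y\,v_1\cdots v_\ell&=\mathsf{if}_{r_1}\,\varphi^b_{r_1}\,(\cdots(\mathsf{if}_{r_g}\,\varphi^b_{r_g}\,\mathtt{ff})\cdots),\\
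H^+\,\tilde z\,y&=H\,\tilde z\,(\mathit{Succ}^1y)\,(\mathit{Succ}^0y).
\end{aligned}$$
If $y$ is a numeral for $x$, then $(\mathit{Succ}^1y,\mathit{Succ}^0y)$ is a numeral for $x^+$. This gives (∗).

Finally, let $\exists y.t$ be $H\,\tilde z\,\mathbf 0_\zeta$, for a fresh $H$ with the rule
$$H\,\tilde z\,y=t\lor(y\ne P_\zeta\land H^+\tilde z\,y).$$
By (∗) and downward induction on $x$, the value of $H$ on a numeral for $x$ is 1 if $R$ contains $x$ or a later value, and 0 otherwise. For $\forall y.t$, use the body $t\land(y=P_\zeta\lor H^+\tilde z\,y)$. ∎

*Proof of Lemma 3.* Represent $0,\dots,M-1$ by $c$-tuples of paired variables of type $\eta$, ordered lexicographically. From the order we obtain conditions for zero, the maximum, and the successor, both ordinary and modulo $M$. A condition for equality with a constant $i$ is obtained by nesting $i$ successor conditions.

Run $T$ on a cyclic tape of length $M$. Under the assumptions of the lemma, the head never wraps around. Include the machine state in the scanned cell, so that a fixed local rule $f$ gives each cell from three cells at the preceding time. Let $\mathit{Init}_\gamma(\rho)$ be a condition saying that cell $\rho$ initially holds $\gamma$. For each cell symbol $\gamma$, add the rule
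$$\begin{aligned}
C_\gamma\,\tau\,\rho={}&(\tau=0\land\mathit{Init}_\gamma(\rho))\ \lor\\
&\exists\tau'\exists\rho'\exists\rho''\,\Bigl(\tau'+1=\tau\land\rho'+1\equiv\rho\land\rho+1\equiv\rho''\land{}\\
&\qquad\qquad\bigvee_{f(\alpha,\beta,\beta')=\gamma}\bigl(C_\alpha\,\tau'\rho'\land C_\beta\,\tau'\rho\land C_{\beta'}\,\tau'\rho''\bigr)\Bigr),
\end{aligned}$$
where $\equiv$ is equality modulo $M$.

By induction on $\tau$, the term $C_\gamma\,\tau\,\rho$ evaluates to the truth value of "cell $\rho$ holds $\gamma$ at time $\tau$". Indeed, if a guard under the quantifiers fails, the quantified term evaluates to 0. Otherwise the induction hypothesis gives its value. So Lemma 8 applies.

Let $S=\exists\tau\exists\rho\,(\tau=M-1\land\rho=0\land\bigvee_\gamma C_\gamma\,\tau\,\rho)$, where $\gamma$ ranges over the accepting symbols. Then $S\Downarrow[T\text{ accepts }w]$, and Lemma 6 gives property 2.

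All parameters have types in $\mathit{Sub}(\eta)$. Give each quantifier only the variables it actually uses as parameters. A quantifier of type $\eta$ involves at most $5c$ paired variables. Every other quantifier occurs in a comparison of two values, a test for a first or last value, or a rule for $\mathit{Succ}^b$. The number of variables there is bounded in terms of $\eta$. This gives property 1.

The recursive definition of the comparisons has depth at most $k$, and each level multiplies their size by a polynomial in $|\eta|+n$. The rules for $\mathit{Succ}^b$ are created once per type. Each occurrence of a quantifier adds $O(n)$ further rules of polynomial size. Hence the construction takes polynomial time. ∎

## 5 Reductions from HORS to HFL Model Checking

We can now determine the cost of solving HORS instances with an HFL model checker.

**Theorem 5 (Optimal Reductions).** *Fix $k\ge2$. Consider polynomial-time many-one reductions from HORS to HFL model checking, both of order at most $k$. Let $a'$ and $n'$ denote the width and the number of states of the output.*

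1. *Fix such a reduction. For all but finitely many choices of a width $a$ and a profile on $n$ states, some input with these parameters and size $(an)^{O(1)}$ has $a'n'\ge a\log_2\Lambda-O(\log(an))$.*
2. *Some such reduction satisfies $a'n'\le a\log_2\Lambda+O(\log N)$ on every input.*

*Proof.* (1) Compose the reduction with the HFL algorithm of Theorem 4(1). On the instance that Theorem 4(2) gives for the composite algorithm, the running time is at most $\exp_{k-1}((an)^{O(1)}2^{a'n'})$. Hence $\Lambda^a/(an^2+1)\le(an)^{O(1)}2^{a'n'}$. Take logarithms.

(2) By Lemma 2, there is a constant $e$ such that a one-tape machine $T$ decides the HORS problem within $\frac12\exp_{k-1}(N^e\Lambda^a)$ steps. Choose the least $n'$ with $2^{n'}/(n'^2+1)\ge N^e\Lambda^a$. Then $n'\le a\log_2\Lambda+O(\log N)$, which is polynomial in $N$. Apply Lemma 3 to $T$ and the given instance, using $c=1$, the constant profile on $n'$ states, and the type $\eta_{k-1}$ of width 1. By (3), the assumptions of the lemma hold. ∎

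For fixed $d$ and the profiles of Example 2, we have $\log_2\Lambda=n\log_2(d+1)-O(1)$. The optimal factor is therefore asymptotically $\log_2(d+1)$, on instances of size polynomial in $an$. The translation of [11] makes $d$ copies of each argument. Our reduction in (2) simulates a Turing machine and is not meant for practical use.

The difference is larger when the number of priorities is not tied to the number of states. In a *parity recursion scheme* [17], each terminal carries an owner and a priority. The generated tree is a parity game, and the problem is to find its winner.

**Theorem 6.** *For every $k\ge2$ and every sufficiently large constant $A$, finding the winner of a parity recursion scheme of order $k$ and arity at most $A$ is $(k-1)$-EXPTIME complete. This problem has no polynomial-time reduction to a class of HFL instances of bounded order, arity, and number of states, even with unbounded alternation.*

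*Proof.* Let $d$ be the number of priorities. Parys [17, Theorem 3.1 and Lemmas 4.1–4.2] lowers the order by one, preserving the winner, in time polynomial in $N(d+1)^A$. For fixed $A$ this is a polynomial-time reduction to order $k-1$, which gives membership.

For hardness, repeat Section 4.3 with $Q=Q_0=\{q\}$ but $J_q=\{1,\dots,d\}$, where $d\ge2$. Interpret the terminals as follows:

- $\mathsf{go}_{s_j}$ is a unary node of priority $j$.
- $\mathsf{go}_q\,t$ and $\mathsf{if}_q\,t\,t'$ both stand for $t$.
- $\lor$ and $\land$ are nodes of priority 1, owned by players 0 and 1 respectively.
- $\mathtt{tt}$ and $\mathtt{ff}$ generate infinite paths of priorities 2 and 1 respectively.

The proof of Lemma 6 applies unchanged, and the rest of the construction uses only the relation $\Downarrow$. The size is polynomial in $d$, and the arity is independent of $d$.

Now $B_{\mathtt o}$ is a chain of $d+1$ values. Take $a=2$. The points $(x,x^*,q)$ form an antichain of size $d+1$ in $P_{\eta_1}$, so $|B_{\eta_{k-1}}|\ge\exp_{k-1}(d+1)$. Choosing $d$ polynomial in $|w|$, we can simulate any fixed $(k-1)$-EXPTIME machine.

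HFL instances of bounded order, arity, and number of states have bounded $K$. By Lemma 1, they are decidable in time $N^{O(\log N)}$. By the time hierarchy theorem, no EXPTIME-hard problem reduces to them in polynomial time. ∎

## 6 Related Work

Axelsson, Lange, and Somla [2] proved that order-$k$ HFL model checking is $k$-EXPTIME complete. Ong [16] proved the same for HORS, and Kobayashi and Ong [13] showed that trivial automata suffice for hardness. These results do not distinguish parity conditions from trivial ones, or HORS from HFL. To our knowledge, the lower bounds of Theorems 3–6 are new.

Our upper bounds are modest refinements of known ones. The tower in the algorithm of Kobayashi and Ong [12, 13] is $\exp_k((And)^{1+\epsilon})$. That $d+1$ thresholds suffice for each ground argument is visible in the work of Salvati and Walukiewicz [18], Tsukada and Ong [20], and Parys [17]. Lemma 2 adds the dependence on the width and on the individual priorities. Theorem 4(2) shows that no algorithm can avoid this cost.

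Hague et al. [7] reduce parity to safety in polynomial time for collapsible pushdown games. Since trivial automata have capacity $2^n$, the proof of Theorem 5(1) also bounds every order-preserving polynomial-time reduction of this kind between recursion schemes.

Counting and quantifying by means of higher-order terms is an established technique [2, 3, 10, 11, 15]. Passing values together with their complements is the basis of Lozes's negation elimination [14], which changes the simple types. Lemma 7 is a special case of Ganter's enumeration of closed sets [6]. Our construction combines these ideas so as to count through the entire monotone domain without changing its type, which is what makes Theorem 3 tight. Comparisons by priorities on a cycle also occur in conditional lower bounds for finite games with several parity conditions [5]. Here they implement memory in a game with a single parity condition.

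## 7 Conclusion

At every order $k\ge2$, and for fixed types, sufficiently large arity, and bounded alternation, no algorithm improves more than polynomially on the unpruned HFL typability game taken up to subtyping. Priorities in HORS provide memory that fixpoint alternation in HFL does not, and we have determined the resulting cost of a reduction. These are worst-case results, and they are consistent with the good experimental behavior reported in [9]. Two questions remain open: a bound for HORS that is polynomially tight for each simple type, and a practical translation with the optimal factor.

## References

1. Arnold, A., Niwiński, D., Parys, P.: A quasi-polynomial black-box algorithm for fixed point evaluation. CSL 2021.
2. Axelsson, R., Lange, M., Somla, R.: The complexity of model checking higher-order fixpoint logic. Logical Methods in Computer Science 3(2), 2007.
3. Bruse, F., Kronenberger, D., Lange, M.: Capturing bisimulation-invariant exponential-time complexity classes. arXiv:2209.10311, 2022.
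4. Calude, C.S., Jain, S., Khoussainov, B., Li, W., Stephan, F.: Deciding parity games in quasipolynomial time. STOC 2017.
5. Casares, A., Pilipczuk, M., Pilipczuk, M., Souza, U.S., Thejaswini, K.S.: Simple and tight complexity lower bounds for solving Rabin games. arXiv:2310.20433, 2023.
6. Ganter, B.: Two basic algorithms in concept analysis. ICFCA 2010.
7. Hague, M., Meyer, R., Muskalla, S., Zimmermann, M.: Parity to safety in polynomial time for pushdown and collapsible pushdown systems. MFCS 2018.
8. Hausmann, D., Schröder, L.: Quasipolynomial computation of nested fixpoints. TACAS 2021.
9. Hosoi, Y., Kobayashi, N., Tsukada, T.: A type-based HFL model checking algorithm. APLAS 2019. arXiv:1908.10416.
10. Jones, N.D.: The expressive power of higher-order types or, life without CONS. Journal of Functional Programming 11(1), 2001.
11. Kobayashi, N., Lozes, É., Bruse, F.: On the relationship between higher-order recursion schemes and higher-order fixpoint logic. POPL 2017.
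12. Kobayashi, N., Ong, C.-H.L.: A type system equivalent to the modal mu-calculus model checking of higher-order recursion schemes. LICS 2009. Full version: www.kb.is.s.u-tokyo.ac.jp/~koba/papers/lics09-full.pdf.
13. Kobayashi, N., Ong, C.-H.L.: Complexity of model checking recursion schemes for fragments of the modal mu-calculus. Logical Methods in Computer Science 7(4), 2011.
14. Lozes, É.: A type-directed negation elimination. FICS 2015.
15. Mairson, H.G.: A simple proof of a theorem of Statman. Theoretical Computer Science 103(2), 1992.
16. Ong, C.-H.L.: On model-checking trees generated by higher-order recursion schemes. LICS 2006.
17. Parys, P.: Higher-order model checking step by step. ICALP 2021. arXiv:2105.01861.
18. Salvati, S., Walukiewicz, I.: Krivine machines and higher-order schemes. Information and Computation 239, 2014.
19. Stockmeyer, L.J.: The complexity of decision problems in automata theory and logic. PhD thesis, MIT, 1974.
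20. Tsukada, T., Ong, C.-H.L.: Compositional higher-order model checking via ω-regular games over Böhm trees. CSL-LICS 2014.
21. Viswanathan, M., Viswanathan, R.: A higher order modal fixed point logic. CONCUR 2004.

## Appendix: Proof of Lemma 2

We may assume that terminals are fully applied, by introducing rules $F_f\,\tilde x=f\,\tilde x$. This preserves the width and keeps the order at most $k$. We use two facts about $\preceq$.

**(a)** *If $m\preceq m'$, then $\max(m,j)\preceq\max(m',j)$.* This is clear if $m$ and $m'$ are both at most $j$ or both greater than $j$. If $m\le j<m'$, then $m'$ is even, so $j\preceq m'$. If $m'\le j<m$, then $m$ is odd, so $m\preceq j$.

**(b)** *If $m_i\preceq m'_i$ for all $i$ and $e=\limsup m_i$ is even, then $e'=\limsup m'_i$ is even.* Infinitely often $m'_i\succeq e$, so $e'\ge e$. If $e'$ were odd, then infinitely many $m_i$ would be odd and at least $e'$, giving $e>e'$.

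Define $q^\sharp=q$ and $(\sigma\to\theta)^\sharp=\sigma^\sharp\to\theta^\sharp$, where
$$\sigma^\sharp=\{(\theta^\sharp,m')\mid(\theta,m)\in\sigma,\ m\preceq m',\ m\ge\Omega(\theta),\ m'\ge\Omega(\theta)\}.$$
Define $\Gamma^\sharp$ in the same way for each variable. Call the types $\theta^\sharp$ *closed*. Call a derivation *closed* if all its types are closed, except those of terminals and their partial applications.

**Lemma 9.** *Let all terminals in $t$ be fully applied. If $\Gamma\vdash t:\theta$, then $\Gamma'\vdash t:\theta^\sharp$ has a closed derivation for some $\Gamma'\subseteq\Gamma^\sharp$.*

*Proof.* By (a), we have
$$\Gamma^\sharp{\uparrow}m'\subseteq(\Gamma{\uparrow}m)^\sharp\quad\text{whenever }m\preceq m'.\tag{4}$$
We use induction on $t$. The case Var follows from $\Omega(\theta^\sharp)=\Omega(\theta)$. The case Abs follows because $\sigma'\subseteq\sigma$ implies $\sigma'^\sharp\subseteq\sigma^\sharp$.

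For a fully applied terminal, keep the type of the terminal and transform the derivations for its arguments. Their types are states and do not change. Then apply (4) with $m'=m$.

For any other application $s\,t'$, the induction hypothesis gives $s$ the type $\sigma^\sharp\to\theta^\sharp$. Each pair in $\sigma^\sharp$ has the form $(\theta_i^\sharp,m')$ with $(\theta_i,m_i)\in\sigma$ and $m_i\preceq m'$. For this pair, use the transformed derivation of $\Gamma_i\vdash t':\theta_i$. By (4), its contribution to the environment is contained in $(\Gamma_i{\uparrow}m_i)^\sharp$. ∎

*Proof of Lemma 2.* Restrict player 0 in the game of Theorem 2 to closed derivations. This cannot help her. Conversely, suppose that she wins the original game. In the restricted game she maintains an original play at $(F,\theta)$ while standing at $(F,\theta^\sharp)$, and she converts her moves by Lemma 9. Each reply $G:(\theta'^\sharp,m')$ comes from an original reply $G:(\theta',m)$ with $m\preceq m'$. By (b), she wins. So the restriction preserves the winner.

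A closed intersection over $\mathtt o$ is an element of $B_{\mathtt o}$. Hence an argument type of order at most 1 has at most $n\Lambda^a$ closed refinements. If each argument of a simple type has at most $L'$ closed refinements, then the type itself has at most $n2^{N^2L'}$. Thus the types of all nonterminals and parameters, and of their partial applications, have at most
$$L=\exp_{k-1}(N^{O(1)}\Lambda^a)$$
closed refinements.

By the usual fixpoint description of parity games, the winning region is a nested fixpoint with one variable $Z_m$ for each priority. A pair $(F,\theta)$ belongs to the right-hand side if the body of $F$ has a closed derivation from the *available* bindings. These are the parameter bindings given by $\theta$ and the bindings $G:(\theta',m)$ with $(G,\theta')\in Z_m$.

We decide this by dynamic programming. For a subterm $t$, a closed type $\theta'$, and a priority $m$, record whether $\Gamma\vdash t:\theta'$ has a closed derivation in which all of $\Gamma{\uparrow}m$ is available. For a variable, this is a lookup. For a terminal, evaluate its transition formula on the entries for its arguments. For any other application, try all closed types of the function and consult the entries required by App. The entry for the whole body at the least priority gives the answer. This takes time $(NL)^{O(1)}$.

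There are at most $NL$ pairs $(F,\theta)$ and at most $N$ priorities, so nested iteration needs $(NL)^{O(N)}$ evaluations. Since $k\ge2$, the total time is $\exp_{k-1}(N^{O(1)}\Lambda^a)$. ∎
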